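# Summing the Lags: No Sign Reversal in Distributed-Lag Two-Way Fixed Effects Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With heterogeneous treatment effects, each coefficient of a distributed-lag two-way fixed effects regression mixes the effects of all lags, and it can be negative when every effect is positive. We ask whether the same is true of the sum of the coefficients. Suppose that each group's treatment follows its own stationary, reversible and monotone Markov chain, whose law may be related to the group's effects in any way. We show that with $K$ lags and $T\ge K+\kappa(K+1)$ periods, where $\kappa=1.4117\ldots$, the sum never reverses sign, even if effects are nonlinear and lags interact. The constant $\kappa$ cannot be lowered. With effects that also vary over time, the result holds in longer panels, and we find the order of the length required. In long panels, the sum is, up to scale, the only combination of the coefficients with this property. Finally, adding leads as well as lags brings the sum close to a convex average of groups' total effects, uniformly over these designs. Adding lags alone does not.

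**Keywords:** two-way fixed effects, distributed lags, heterogeneous effects, no sign reversal.

## 1 Introduction

When a treatment moves up and down over time, researchers often regress the outcome on group effects, period effects, the current treatment and its lags. Frequently, the main reported number is the sum of the treatment coefficients. Dell, Jones and Olken (2012), for instance, use this sum to decide whether a hot year has a lasting effect on output.

De Chaisemartin and D'Haultfœuille (2025, hereafter dCDH) show that such two-way fixed effects (TWFE) regressions are unreliable even if effects are linear and constant over time. When effects differ across groups, the coefficient on one lag picks up the effects of the other lags. Their application to newspapers and turnout illustrates the problem. The TWFE coefficients on the current and lagged treatments are $-0.0008$ and $0.0050$, whereas their heterogeneity-robust estimates are $0.0045$ and $-0.0008$. Yet the first pair adds up to $0.0042$ and the second to $0.0037$. This raises the question we study: can the sum of the coefficients have a causal meaning when its terms do not?

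We show that it can. Some restriction on the design is needed, and we assume that each group's treatment is a stationary Markov chain, such as an on-off policy, a count driven by entry and exit, or a Gaussian autoregression. The chain is specific to the group and unknown to the analyst. Its mean, volatility and persistence may all be correlated with the group's effects. In return, we drop the linearity that dCDH impose on potential outcomes.

Our main result is that the sum satisfies no sign reversal as soon as the number of periods is about 2.41 times the number of lags. The threshold is the same for all such designs, and its constant is sharp. With a discrete treatment, the sum then adds up convex averages of the marginal effects of each lag. If effects also vary freely over time, the number of periods needed with $K\ge2$ lags is of order $K+(K\tau^2)^{1/3}$, where $\tau$ measures the treatment's persistence.

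We then determine which other combinations of the coefficients share this property in long panels. A discounted sum does if and only if the discount factor is at least the largest autocorrelation parameter allowed in the design. We also consider effects that change sign across lags. There, the sum may indicate a lasting effect that no group has, and adding lags can make the error larger. Adding leads too, and counting their coefficients in the sum, removes the error at a rate that we show cannot be improved.

Earlier work on these regressions concerns their coefficients one by one, and its conclusions are negative. Contamination is established by Sun and Abraham (2021) for event studies, by de Chaisemartin and D'Haultfœuille (2023) and Goldsmith-Pinkham, Hull and Kolesár (2024) for several treatments, and by dCDH for random coefficients. Norris Keiller (2026) finds negative weights with recurrent events. Positive results under restrictions on the assignment process include Angrist (1998), Borusyak and Hull (2024) and Kolesár and Plagborg-Møller (2024), who study the coefficient on a single treatment or shock. Wooldridge (2005) and Theorem 3 of dCDH cover several regressors, but require effects to be unrelated to the within-group variation of the treatment. Pesaran and Smith (1995) and Phillips and Moon (1999) study long-run coefficients in heterogeneous linear panels. We know of no earlier sign guarantee for the sum when effects are correlated with the treatment process.

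Our proofs are related to a classical problem, the best linear estimation of a stationary mean (Hájek, 1956). Its weights are nonnegative if the covariance function is convex and decreasing (see Alfonsi, Schied and Slynko, 2012). In continuous time, they are convex if it is completely monotone (Schied and Strehle, 2018). The first fact quickly yields our main result in the special case of linear effects and infinitely many periods. With finitely many periods, group effects produce a kernel that may be negative, so those results do not apply. We prove a counterpart for that kernel, and handle nonlinear effects with a correlation inequality.

Section 2 sets out the model. Section 3 studies the sign of the sum, and Section 4 turns to other combinations and to leads. Section 5 gives a numerical illustration. All proofs are in the appendix.

## 2 Setup

### 2.1 Outcomes and parallel trends

We observe $G$ independent and identically distributed groups over $T$ periods, and we omit the group index. Let $D_t\in\mathbb R$ be the treatment and $\mathbf D=(D_1,\dots,D_T)$. Fix $K\le T-2$, and let $X_t=(D_t,\dots,D_{t-K})'$. The regression uses the $n=T-K$ periods $t=K+1,\dots,T$, and sums over periods run over this range. Let $Y_t(\mathbf 0)$ be the never-treated outcome.

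**Assumption 1** *(No anticipation and $K$ lags)* *There are random functions $f_t$ such that*
$$Y_t(d_1,\dots,d_T)=Y_t(\mathbf 0)+f_t(d_t,\dots,d_{t-K}).$$
*The variables $D_t$, $Y_t(\mathbf 0)$ and $f_t(X_t)$ have finite second moments.*

Effects are *time-invariant* if $f_t=f$ for all $t$. They are *linear* if in addition $f(x)=\sum_{k=0}^K\beta_kx_k$ for some random coefficients $\beta_k$, which is the outcome model of dCDH.

**Assumption 2** *(Parallel trends)* *For all $t\ge2$, $E[Y_t(\mathbf 0)-Y_{t-1}(\mathbf 0)\mid\mathbf D]$ is nonrandom.*

### 2.2 Markov designs

A Markov chain is *monotone* if $x\mapsto P(D_{t+1}>z\mid D_t=x)$ is nondecreasing for every $z$. A stationary chain is *reversible* if $(D_t,D_{t+1})$ and $(D_{t+1},D_t)$ have the same law. We set $0^0=1$.

**Assumption 3** *(Markov design)* *The functions $f_t$ are determined by a latent type $\Theta$. Given $\Theta$, the treatment is a stationary, reversible and monotone Markov chain, with autocovariances*
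$$\gamma_\Theta(j)=\int_{[0,1)}\rho^{|j|}\,\mu_\Theta(d\rho)$$
*for some finite measure $\mu_\Theta\ge0$. Moreover, $P(D_1\ne D_2)>0$.*

Every reversible chain has such a representation on $[-1,1]$, so the display only excludes negative and unit eigenvalues. Each of the following processes qualifies, and different groups may follow different ones:

- a binary chain whose entry and exit probabilities add up to at most one;
- an ergodic birth-and-death process in continuous time, observed at regular dates;
- a Gaussian AR(1) process with coefficient in $[0,1)$;
- an i.i.d. sequence, or a constant one.

We call the law of $(\Theta,\mathbf D)$ the *design*, and we let $\gamma=E[\gamma_\Theta]$ and $\mu=E[\mu_\Theta]$. A design has *persistence at most* $\bar\rho\in(0,1)$ if $\mu$ is supported in $[0,\bar\rho]$.

Assumption 3 requires no stayers, and paths may cross their initial value. It lets effects depend on the process that generates the treatment, but not on the timing of the realized switches. The model of dCDH permits both kinds of dependence, so neither model contains the other. In particular, we exclude staggered adoption. Stationarity is also doubtful in the newspaper data, where most first switches are increases. That application prompts our question, but we do not claim that it satisfies our assumptions.

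Our counterexamples use the binary designs $\mathcal D(\varepsilon,\rho)$, where $\varepsilon,\rho\in(0,1)$. A share $1-\varepsilon$ of the groups are *coin-flippers*, whose treatments are independent fair coin tosses. The others are *persistent*: they follow a stationary chain that switches with probability $(1-\rho)/2$ at each period. Thus $4\gamma(j)=(1-\varepsilon)1\{j=0\}+\varepsilon\rho^{|j|}$.

### 2.3 The regression

Consider the regression of $Y_t$ on $X_t$ and on group and period effects. Let $\bar X=n^{-1}\sum_tX_t$ and $\ddot X_t=X_t-\bar X-E[X_t-\bar X]$. As $G\to\infty$, the coefficients on $X_t$ converge almost surely to
$$b=A^{-1}\frac1n\sum_tE[\ddot X_tY_t],\qquad A=\frac1n\sum_tE[\ddot X_t\ddot X_t'].$$
Lemma 1 in the appendix shows that $A$ is invertible. We study $\mathrm{SUM}=\mathbf 1'b$.

An estimand satisfies *no sign reversal* for a class of effects if it is nonnegative whenever the $f_t$ belong to that class and are almost surely nondecreasing in each argument. This is the property that dCDH require of their event-study effects.

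It is useful to define
$$u=\frac{A^{-1}\mathbf 1}{\mathbf 1'A^{-1}\mathbf 1},\qquad \sigma^2=u'Au .$$
Then $Au=\sigma^2\mathbf 1$, so $\mathrm{SUM}=u'Ab/\sigma^2$. In other words, the sum is the coefficient of a TWFE regression on one regressor, the moving average $u'X_t$. Among combinations of the lags whose weights add up to one, this is the one with the smallest within-group variance.

## 3 The sign of the sum

### 3.1 Time-invariant effects

The function $y\mapsto2(\sqrt2-y)\tan y$ is increasing on $[0,1/\sqrt2]$ and equals one at $y^*=0.5008\ldots$ Let
$$\kappa=\frac1{\sqrt2\,y^*}=1.4117\ldots$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

1. *If $T\ge K+\kappa(K+1)$, then $\mathrm{SUM}$ satisfies no sign reversal for time-invariant effects.*
2. *Let $1<\kappa'<\kappa$. For all large $K$ and $T=K+\lceil\kappa'(K+1)\rceil$, there are a design $\mathcal D(\varepsilon,\rho)$ and linear effects such that $\beta_k>0$ almost surely for every $k$, and yet $\mathrm{SUM}<0$.*

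With sixteen periods, for example, the first part covers up to six lags.

The proof has three ingredients. First, the vector $u$ is nonnegative. Second, removing group means subtracts weight from all dates, which leaves negative weights on the dates outside the lag window and nonnegative, U-shaped weights inside it. Third, the treatment $j$ periods inside an edge of the window covaries with $f(X_t)$ at least as much as the treatment $j$ or more periods outside that edge. The condition on $T$ spreads the negative weights thinly enough for the positive ones to offset them.

With a discrete treatment, the theorem gives a decomposition. Let $e_0,\dots,e_K$ be the canonical basis of $\mathbb R^{K+1}$.

**Corollary 1.** *In the setting of Theorem 1.1, suppose that $D_t\in\{0,\dots,\bar d\}$. There are weights $w_k(x,\Theta)\ge0$, determined by the design, such that*
$$\mathrm{SUM}=\sum_{k=0}^KE\Big[\sum_xw_k(x,\Theta)\big(f(x+e_k)-f(x)\big)\Big],\qquad E\Big[\sum_xw_k(x,\Theta)\Big]=1\ \text{ for each }k.$$
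*The inner sums run over $x\in\{0,\dots,\bar d\}^{K+1}$ with $x_k<\bar d$.*

Each lag thus enters the sum through a convex average of its marginal effects. These averages are weighted, so the sum does not in general equal the population's average total effect.

Assumption 3 cannot simply be dropped. Let $K=0$ and $T=2$, with two equally likely paths $(0,1)$ and $(0,2)$ whose slopes are 3 and 1. Then $\mathrm{SUM}=-1$. Stationarity alone is not enough either: Appendix A.2 gives a reversal caused by groups that switch at every period.

### 3.2 Time-varying effects

We now leave the functions $f_t$ unrestricted across both groups and periods.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $T\ge5K+4$.*

1. *$\mathrm{SUM}$ satisfies no sign reversal for unrestricted $f_t$ if*
$$\min_{0\le k\le K}u_k\ge1/n. \tag{1}$$
*This condition is also necessary if a positive share of groups have nondegenerate i.i.d. treatments given their type.*

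2. *Let $\tau=(1+\bar\rho)/(1-\bar\rho)$. Condition (1) holds if $K\le1$. It also holds if persistence is at most $\bar\rho$ and $n^3\ge40K\tau^2$. Conversely, if $K\ge2$ and $n^3<K\tau^2/4$, no sign reversal fails in some design $\mathcal D(\varepsilon,\bar\rho)$.*

Condition (1) involves only $A$, so it can be assessed from the treatment data. With one lag, nine periods are always enough. With more lags, the required length grows with persistence, which was not the case in Theorem 1.

### 3.3 Further results with linear effects

With linear effects, only the first two moments of the treatment matter. This allows us to cover very short panels, common trends in the treatment, and random walks. It also settles the case of the first-difference regression, namely that of $Y_t-Y_{t-1}$ on $X_t-X_{t-1}$ and period effects.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and effects are linear.*

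1. *Under Assumption 3, if $K\le6$, $\mathrm{SUM}$ satisfies no sign reversal for every $T\ge K+2$. The sum of the first-difference coefficients satisfies it in all Markov designs if and only if $K\le6$.*
2. *Theorem 1.1 remains true for linear effects if Assumption 3 is replaced by the following conditions. The $\beta_k$ are functions of $\Theta$. For all $s$ and $t$, $E[D_t-D_s\mid\Theta]$ is nonrandom and $\mathrm{Var}(D_t-D_s\mid\Theta)=2\nu_\Theta(|t-s|)$, with $\nu_\Theta$ nondecreasing. Finally,*
$$E[\nu_\Theta(j)]=aj+\int_{[0,1)}(1-\rho^j)\,\mu(d\rho)$$
*for a constant $a\ge0$ and a finite measure $\mu\ge0$, not both zero.*

## 4 Other summaries and offsetting effects

### 4.1 Which combinations of the coefficients preserve signs?

A cost-benefit analysis may call for a discounted sum, and an event-study graph displays partial sums. We characterize the combinations that satisfy no sign reversal in long panels. With time-invariant effects, $b$ has a limit $b^\infty$ as $T\to\infty$.

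**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Let $K\ge1$, $\bar\rho\in(0,1)$ and $c\in\mathbb R^{K+1}$. Then $c'b^\infty$ satisfies no sign reversal for time-invariant effects, in all Markov designs with persistence at most $\bar\rho$, if and only if*
$$c_0\ge\bar\rho c_1,\qquad c_K\ge\bar\rho c_{K-1},\qquad(1+\bar\rho^2)c_k\ge\bar\rho(c_{k-1}+c_{k+1})\quad\text{for }0<k<K. \tag{2}$$
*It does so in all Markov designs if and only if $c$ is a nonnegative multiple of $\mathbf 1$.*

No single coefficient satisfies (2), and neither does any partial sum that stops before lag $K$. For $\delta\in(0,1]$, the weights $c_k=\delta^k$ satisfy (2) if and only if $\delta\ge\bar\rho$.

### 4.2 Adding leads

No sign reversal is silent about effects that offset each other, as when a loss is later recovered. With linear effects, one would then like the sum to be a convex average of the total effects $\sum_k\beta_k$. This requires that each group receive the same weight at every lag.

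To achieve this approximately, fix $L\ge0$. Regress $Y_t$ on group effects, period effects and $D_{t+L},\dots,D_{t-K-L}$, over the periods where these variables are observed. Let $\mathrm{SUM}_L$ be the limit as $G\to\infty$ of the sum of all the treatment coefficients, leads included.

**Theorem 4.** *Suppose that Assumptions 1–3 hold, $K\ge1$, and effects are linear with $\sum_k|\beta_k-E[\beta_k]|\le H$ almost surely. Let $N=K+2L$ and suppose that $T\ge N+\kappa(N+1)$. There is a weight $W(\Theta)\ge0$, determined by the design, such that $E[W(\Theta)]=1$ and*
$$\Big|\mathrm{SUM}_L-E\Big[W(\Theta)\sum_{k=0}^K\beta_k\Big]\Big|\le\frac{8(K^2-1)}{3(L+1)^2}\,H .$$

For $K=1$, the sum is exactly a convex average of total effects, even without leads. For larger $K$, the frequency-domain view of distributed lags in Sims (1972) suggests that infinitely many leads and lags should give such an average in a fixed design. Theorem 4 holds in finite panels, and its bound does not depend on the design, however persistent the treatment is. The next result shows that the leads are needed and that the rate is sharp.

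**Proposition 2.** *Consider the limit $T\to\infty$, and suppose that the treatment has no effect on the persistent groups.*

1. *In the design $\mathcal D(1/2,4/5)$, let the coin-flippers have $(\beta_0,\beta_1)=(1,-1)$. With $N\ge1$ lags and no lead, the sum of the coefficients is*
$$\frac3{10}\cdot\frac{2^N-2}{2^{N+2}-1}.$$
2. *Let $K=2$, and let the coin-flippers have $(\beta_0,\beta_1,\beta_2)=(1,-2,1)$. There are designs $\mathcal D(\varepsilon_L,\rho_L)$ along which $\liminf_{L\to\infty}L^2\,\mathrm{SUM}_L\ge1/(2e)$.*

In both parts, every group's total effect is zero.

## 5 Numerical illustration

Take the design $\mathcal D(1/2,4/5)$ and a long panel. Half of the groups toss a coin at each period, and the others switch with probability $0.1$. Suppose that the treatment has no effect on the latter.

First let the coin-flippers have an instantaneous effect of one and no lagged effect. With one lag, $b^\infty=(25/42,-10/42)$. The regression suggests that 40% of the effect is undone after one period, although no effect is negative. The sum, $5/14$, is a convex average of the two total effects.

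Next let their effect be fully reversed after one period, as in Proposition 2.1. The analyst starts with $K=2$ and then enlarges the regression. Table 1, computed from formula (A.7), reports the resulting sums.

**Table 1: Sum of the coefficients when all total effects are zero**

| Number of treatment regressors | 3 | 5 | 7 | 9 | $\infty$ |
|---|---|---|---|---|---|
| Adding lags only | 0.040 | 0.067 | 0.073 | 0.074 | 0.075 |
| Adding as many leads as lags | 0.040 | 0.019 | 0.009 | 0.005 | 0 |

The first row stabilizes as lags are added, which could be mistaken for evidence of a lasting effect. The second row converges to the correct value.

## A Appendix

### A.1 Preliminary lemmas

Let $I=\{0,\dots,K\}$ and $p=K+1$. Vectors indexed by $I$ are extended by zero to $\mathbb Z$. We call them *symmetric* if they are invariant under $k\mapsto K-k$. Convolution is denoted by $*$. For a sequence $m$, we write
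$$m(S)=\sum_{j\in S}m(j),\qquad\hat m(\omega)=\sum_jm(j)e^{\mathrm ij\omega},\qquad\Delta^2m(k)=m(k-1)-2m(k)+m(k+1).$$
Let $\Lambda(j)=(n-|j|)_+/n^2$, so that $\hat\Lambda(\omega)=\sin^2(n\omega/2)/(n^2\sin^2(\omega/2))$. Define
$$v_t(j)=u(j)-\frac1n\sum_{s=K+1}^Tu(j+s-t),\qquad v=\frac1n\sum_tv_t=u-\Lambda*u,\qquad V=v(I).$$
Both $v_t$ and $v$ have finite support and total mass zero. Finally, extend each chain to all integer dates and let
$$C_t(j)=\mathrm{Cov}(D_{t-j},f_t(X_t)\mid\Theta).$$

**Lemma 1.** *Under Assumptions 1–3, $A_{jk}=(\gamma-\Lambda*\gamma)(j-k)$, $A$ is positive definite, and*
$$\mathrm{SUM}=\frac1{n\sigma^2}\sum_tE\Big[\sum_jv_t(j)C_t(j)\Big].$$
*With time-invariant effects, $C_t=C$ does not depend on $t$, and $\mathrm{SUM}=\sigma^{-2}E[\sum_jv(j)C(j)]$.*

*Proof.* By stationarity, $E[X_t-\bar X\mid\Theta]=0$. Expanding the conditional covariances gives the formula for $A$. The transform of $\rho^{|\cdot|}$ is
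$$\frac{1-\rho^2}{1+\rho^2-2\rho\cos\omega}>0,$$
and $\hat\Lambda<1$ for $0<|\omega|\le\pi$. Hence each $\rho$ contributes a positive definite matrix to $A$, and $\mu\ne0$.

By Assumption 2, $E[Y_t(\mathbf 0)\mid\mathbf D]$ is a function of $\mathbf D$ plus a function of $t$. Since $\sum_t\ddot X_t=0$ and $E[\ddot X_t]=0$, it does not contribute to $b$. It remains to note that $u'\ddot X_t=\sum_jv_t(j)D_{t-j}$ has mean zero given $\Theta$. ∎

**Lemma 2.** *For every finite nonzero measure $\mu$ on $[0,1)$, the vector $u$ is symmetric and nonnegative. The sequence $v$ is symmetric, nonpositive outside $I$, and nonnegative and convex on $I$. Moreover,*
$$v([0,r])\ge V\min\{(r+1)/p,\,1/2\}\qquad\text{for }r\in I. \tag{A.1}$$
*If $\mu$ has finite support in $(0,1)$, then $v(k)\ge\sigma^2/\hat\gamma(0)$ on $I$. Equality holds for $0<k<K$ if $\mu$ has a single atom.*

*Proof.* Symmetry holds because $A$ is a symmetric Toeplitz matrix. Since $u$ depends continuously on finitely many moments of $\mu$, we may assume that $\mu$ has finite support in $(0,1)$.

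*Step 1: the inverse of $\gamma$.* Let $x=2-2\cos\omega$. The transform of $\rho^{|\cdot|}$ is a positive multiple of $1/(\lambda+x)$, where $\lambda=(1-\rho)^2/\rho$. The map $\rho\mapsto\lambda$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$. Thus
$$\hat\gamma=F(x):=\sum_i\frac{a_i}{\lambda_i+x},\qquad a_i>0.$$
The function $F$ is strictly decreasing between its poles. It has one simple zero $-\zeta_i$ between each two consecutive poles, and no other zero, by counting degrees. Therefore
$$\frac1{F(x)}=\text{constant}+\frac x{\sum_ia_i}-\sum_i\frac{1}{|F'(-\zeta_i)|\,(\zeta_i+x)}.$$
So $\gamma$ has a summable convolution inverse $\chi$, with $\chi(j)=-J(|j|)$ for $j\ne0$. Here $J$ is a positive combination of $1\{j=1\}$ and of decreasing geometric sequences, the latter being absent if $\mu$ has one atom. In particular, $J$ is nonnegative and convex on $\{1,2,\dots\}$. For bounded $\phi$,
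$$(\chi*\phi)(k)=\frac{\phi(k)}{\hat\gamma(0)}+\sum_{i\ne k}J(|k-i|)\big(\phi(k)-\phi(i)\big). \tag{A.2}$$
This is positive at any positive maximum of $\phi$. We obtain a maximum principle:
$$\text{if }\phi\to0\text{ at }\pm\infty\text{ and }\chi*\phi\le0\text{ outside }I,\text{ then }\phi\le\max\{0,\max_I\phi\}. \tag{A.3}$$

*Step 2: moving mass into $I$.* Let $\eta\ge0$ have finite support outside $I$. The matrix $\Gamma=(\gamma(j-k))_{j,k\in I}$ is positive definite. So there is a unique $m$ supported in $I$ such that $m(I)=\eta(\mathbb Z)$ and $\phi=\gamma*(m-\eta)$ equals a constant $\phi_0$ on $I$. The map $\eta\mapsto m$ is linear. It is a version of balayage in potential theory.

Outside $I$, $\chi*\phi=-\eta\le0$, so (A.3) gives $\phi\le\max\{0,\phi_0\}$. As $\phi$ has total mass zero, $\phi_0$ cannot be negative. Hence $\phi\le\phi_0$. By (A.2), for $k\in I$,
$$m(k)=\frac{\phi_0}{\hat\gamma(0)}+\sum_{i\notin I}J(|k-i|)\big(\phi_0-\phi(i)\big). \tag{A.4}$$
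Every term is nonnegative and convex in $k\in I$.

*Step 3: a fixed point.* Given a probability vector $\tilde u$ on $I$, apply Step 2 to $\eta=(\Lambda*\tilde u)1_{I^c}$, and map $\tilde u$ to $m+(\Lambda*\tilde u)1_I$. This is a linear map of the simplex into itself, so it has a fixed point. At that point, $\tilde u-\Lambda*\tilde u=m-\eta$. Hence $A\tilde u=\phi_0\mathbf 1$, which forces $\tilde u=u$ and $\phi_0=\sigma^2$. So $u\ge0$ and $v=m-\eta$, and (A.4) gives every claim except (A.1).

Being symmetric and convex on $I$, $v(k)$ is nondecreasing in $|k-K/2|$ there. If $2(r+1)\le p$, the $2(r+1)$ outermost points carry at least their proportional share of $V$. Otherwise, $[0,r]$ and $[K-r,K]$ cover $I$. This proves (A.1). ∎

Say that a sequence $C$ has the *reflection property* if
$$C(k)\ge C(-j)\quad\text{and}\quad C(K-k)\ge C(K+j)\qquad\text{whenever }k\in I\text{ and }j\ge k.$$
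The next lemma is in the spirit of the reflection inequalities of Messager and Miracle-Solé (1977) for the Ising model. It uses the inequality of Harris (1960): two square-integrable, coordinatewise nondecreasing functions of independent variables have a nonnegative covariance.

**Lemma 3.** *Under Assumptions 1 and 3, if $f_t$ is nondecreasing, then $C_t$ has the reflection property and is nonnegative on $I$.*

*Proof.* We condition on $\Theta$ throughout. By reversibility, the chain run backwards has the same kernel. Let $\Phi(x,\cdot)$ be the quantile function of that kernel, which is nondecreasing in both arguments. We can generate $X_t$ by $D_{t-i}=\Phi(D_{t-i+1},U_i)$, where the $U_i$ are independent uniform variables, independent of $D_t$. It follows that
$$g(x)=E[f_t(X_t)\mid D_t=x]\quad\text{and}\quad h_j(x)=E[D_{t-j}\mid D_t=x]=E[D_{t+j}\mid D_t=x]$$
are nondecreasing. Hence $\ell_j=\mathrm{Cov}(h_j(D_t),g(D_t))\ge0$.

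The Markov property gives $C_t(-j)=\ell_j$ for $j\ge0$. For $k\in I$, Harris' inequality applied to the $U_i$ gives
$$C_t(k)=\ell_k+E[\mathrm{Cov}(D_{t-k},f_t(X_t)\mid D_t)]\ge\ell_k.$$
Finally, $\ell_{j+1}=\mathrm{Cov}(h_j(D_{t+1}),g(D_t))$, so by reversibility
$$\ell_j-\ell_{j+1}=\tfrac12E\big[(h_j(D_{t+1})-h_j(D_t))(g(D_{t+1})-g(D_t))\big]\ge0.$$
This proves the first inequality of the reflection property. Reversing time proves the second. ∎

**Lemma 4.** *Let $m$ have finite support and total mass zero, with $m\ge0$ on $I$ and $m\le0$ outside $I$. Suppose that $m([-r,r])\ge0$ and $m([K-r,K+r])\ge0$ for $1\le r<K$. Then $\sum_jm(j)C(j)\ge0$ for every $C$ with the reflection property.*

*Proof.* We have $\sum_jm(j)C(j)=\int_{\mathbb R}m(\{C>z\})\,dz$. So it suffices to show that $m(S)\ge0$ for each $S=\{C>z\}$. Every set containing $I$ has nonnegative mass, so suppose that $I\not\subset S$.

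Let $r\ge1$ be the largest integer with $-r\in S$. The reflection property gives $r<K$ and $[0,r]\subset S$. Let $S_1=[-r,r]$, or $S_1=\emptyset$ if $S$ contains no negative integer. Define $S_2=[K-r',K+r']$ in the same way at the other edge.

Then $S$ contains $(S_1\cup S_2)\cap I$, and $S\setminus I\subset S_1\cup S_2$. Hence $m(S)\ge m(S_1\cup S_2)$. If $S_1$ and $S_2$ are disjoint, this is nonnegative by hypothesis. If they intersect, their union contains $I$. ∎

### A.2 Proof of Theorem 1

In both parts, $n\ge p$. For any symmetric probability vector $\tilde u$ on $I$,
$$(\Lambda*\tilde u)(-j)=(n-K/2-j)/n^2\qquad\text{for }0\le j\le n-K. \tag{A.5}$$

Let $z=1/(\sqrt2n)$, $y=pz$ and $\alpha=2\arcsin z$. Define
$$q(k)=\frac{z\cos(\alpha(k-K/2))}{\sin(p\alpha/2)},\qquad k\in I.$$
This is a symmetric probability vector, decreasing in $|k-K/2|$. For $0<k<K$, we have $\Delta^2q(k)=-2q(k)/n^2$. We also have
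$$\Delta^2(\Lambda*q)(k)=\frac{q(k-n)-2q(k)+q(k+n)}{n^2}=-\frac{2q(k)}{n^2}.$$
So $q-\Lambda*q$ is affine and symmetric on $I$, hence constant there. By (A.5), its value is
$$\psi=q(0)-(n-K/2)/n^2.$$
In particular, $u=q$ when all groups are coin-flippers.

*Part 1.* We first show that
$$\psi\ge(n-K/2-1)/n^2. \tag{A.6}$$
This is equivalent to $\cos(K\alpha/2)\ge2(\sqrt2-y)\sin(p\alpha/2)$. The hypothesis $n\ge\kappa p$ means that $y\le y^*$, so $\cos y\ge2(\sqrt2-y)\sin y$.

Let $\xi=\alpha/(2z)$. Since $z^2\le1/8$, the power series of $\arcsin$ gives $1\le\xi\le1+z^2/5$. By concavity, $\sin(p\alpha/2)=\sin(\xi y)\le\xi\sin y$. Also, $K\alpha/2=\xi(y-z)\le y-z/2$, and $y\ge z$. Therefore
$$\cos(K\alpha/2)\ge\cos y+\tfrac z2\sin\tfrac z2\ge\cos y+z^2/5\ge\xi\cos y.$$
Combining these bounds proves (A.6).

Since $\Lambda$ is even,
$$\sum_{k\in I}v(k)q(k)=\sum_{k\in I}u(k)(q-\Lambda*q)(k)=\psi.$$
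On $I$, the sequences $v$ and $q$ are oppositely ordered. Chebyshev's sum inequality thus gives $\psi\le V/p$. As $u\ge0$, (A.5) and (A.6) imply that for all $j\ge1$,
$$-v(-j)=(\Lambda*u)(-j)\le(\Lambda*u)(-1)\le V/p.$$
By symmetry, the mass of $v$ to the left of $I$ is $-V/2$. Hence $v([-r,-1])\ge-V\min\{r/p,1/2\}$. With (A.1), we get $v([-r,r])\ge0$ for $1\le r<K$, and the same holds around $K$. So $v$ satisfies the hypotheses of Lemma 4. The result follows from Lemmas 1, 3 and 4.

*Part 2.* In $\mathcal D(\varepsilon,\rho)$, give the persistent groups $f(x)=x_0$ and the others $f=0$. By Lemma 1, $\mathrm{SUM}$ has the sign of $\sum_jv(j)\rho^{|j|}$. As $\varepsilon\to0$, $v$ tends to $v^0=q-\Lambda*q$.

Let $K\to\infty$ with $n=\lceil\kappa'p\rceil$. Then $n-K\to\infty$ and $y\to y'=1/(\sqrt2\kappa')\in(y^*,1/\sqrt2)$. For each fixed $j\ge1$,
$$-nv^0(-j)\to\eta_\infty:=1-\frac{y'}{\sqrt2},\qquad n\psi\to\psi_\infty:=\frac1{\sqrt2\tan y'}-\eta_\infty .$$
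The inequality $y'>y^*$ is equivalent to $\psi_\infty<\eta_\infty$. Fix $\rho\in(0,1)$ with $\psi_\infty<\rho\eta_\infty$. Since $v^0\le0$ outside $I$,
$$\limsup_{K\to\infty}\ n\sum_jv^0(j)\rho^{|j|}\le\frac{\psi_\infty-\rho\eta_\infty}{1-\rho}<0.$$
So $\mathrm{SUM}<0$ for each large $K$ and small enough $\varepsilon$. Adding a small positive constant to all the $\beta_k$ preserves this inequality. ∎

*A stationary counterexample.* Let $K=2$ and $T\ge5$. Mix coin-flippers with a small share of groups that start at random and switch at every period. Give the latter $f(x)=x_1$ and the former $f=0$. The formulas of Lemma 1 still apply, and $\mathrm{SUM}$ has the sign of
$$\sum_jv(j)(-1)^{j-1}=-(1-\hat\Lambda(\pi))(u_0-u_1+u_2).$$
This is negative, because $u$ is close to $q\propto(1-n^{-2},1,1-n^{-2})$.

### A.3 Proof of Corollary 1

Fix the chain of type $\Theta$. The map $f\mapsto\sigma^{-2}\sum_jv(j)C(j)$ is linear on the finite-dimensional space of functions on $\{0,\dots,\bar d\}^{K+1}$. By the proof of Theorem 1, it is nonnegative whenever all the increments $f(x+e_k)-f(x)$ are. By Farkas' lemma, it is a nonnegative combination of these increments. We choose the coefficients of minimal Euclidean norm, so that they are measurable in $\Theta$. Taking $f(x)=x_k$ for all types gives $E[\sum_xw_k(x,\Theta)]=(Au)_k/\sigma^2=1$. ∎

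### A.4 Proof of Theorem 2

Here $n\ge4p$. For $k\in I$,
$$(\Lambda*u)(k)=\frac1n-\frac1{n^2}\sum_ju_j|k-j|\ \in\ \Big[\frac1n-\frac K{2n^2},\ \frac1n\Big],$$
because the sum is convex in $k$ and equals $K/2$ at both edges. Thus $V\ge1-p/n$, and $\Lambda*u\ge1/(2n)$ on $I$. With (A.1), we get for $r\in I$
$$u([0,r])\ge\frac{r+1}{2p}\Big(1-\frac pn\Big)+\frac{r+1}{2n}=\frac{r+1}{2p}.$$

*Part 1.* Since $u\ge0$, we have $u-1/n\le v_t\le u$. So $v_t\le0$ outside $I$, and $v_t\ge0$ on $I$ under (1). Moreover, for $1\le r<K$,
$$v_t([-r,r])\ge\frac{r+1}{2p}-\frac{2r+1}n\ge0,$$
and the same bound holds around $K$. Sufficiency follows from Lemmas 1, 3 and 4.

Conversely, suppose that $u_k<1/n$, and let $t=K+1+k$. Then $v_t(k)=u_k-1/n$. Set $f_t(x)=x_k$ for the i.i.d. types at that period, and set all other effects to zero. For those types, $C_t(j)=\gamma_\Theta(0)1\{j=k\}$. Hence $\mathrm{SUM}<0$.

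*Part 2.* If $K\le1$, then $u_k=1/p$ by symmetry. For the second claim, we may assume by continuity that $\mu$ has finite support in $(0,\bar\rho)$. Each $\lambda_i$ in the proof of Lemma 2 then exceeds $4/\tau^2$, so
$$\hat\gamma(\omega)\ge\frac{\hat\gamma(0)}{1+\tau^2\omega^2/4}.$$
For $\pi/n\le|\omega|\le2\pi/n$, we have $\hat\Lambda\le(n\sin(\pi/2n))^{-2}\le1/2$. We also have $|\hat u|\ge\cos(K\omega/2)\ge1/\sqrt2$. By Lemma 2, for $k\in I$,
$$v(k)\ge\frac{\sigma^2}{\hat\gamma(0)}=\frac1{2\pi}\int_{-\pi}^\pi|\hat u|^2(1-\hat\Lambda)\frac{\hat\gamma}{\hat\gamma(0)}\,d\omega\ge\frac1{4n(1+\pi^2\tau^2/n^2)}\ge\frac K{2n^2}.$$
The last step uses $n\ge4K$ and $n^3\ge40K\tau^2$. Hence $u_k=v(k)+(\Lambda*u)(k)\ge1/n$.

For the converse, first take $\gamma(j)=\bar\rho^{|j|}$, so that $\hat\gamma(0)=\tau$. Since $u$ minimizes $\tilde u'A\tilde u$ subject to $\mathbf 1'\tilde u=1$,
$$\sigma^2\le A_{00}\le(1-\bar\rho)\sum_j|j|\Lambda(j)\le\frac{2n}{3\tau}.$$
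By Lemma 2, $v(1)=\sigma^2/\tau\le2n/(3\tau^2)$. Next,
$$\sum_ju_j|j-1|=K/2-1+2u_0\ge K/6,$$
where for $K=2$ we use $u_0\ge1/(2p)$. Therefore
$$u_1\le\frac1n-\frac K{6n^2}+\frac{2n}{3\tau^2}<\frac1n .$$
The vector $u$ is continuous in $\gamma$ and unaffected by its scale. So this inequality also holds in $\mathcal D(\varepsilon,\bar\rho)$ for $\varepsilon$ close to one, and Part 1 applies. ∎

### A.5 Proof of Proposition 1

*Part 1.* Let $w_\rho=\rho^{|\cdot|}*v$. By Lemma 1,
$$\mathrm{SUM}=\sigma^{-2}E\Big[\sum_k\beta_k\int w_\rho(k)\,\mu_\Theta(d\rho)\Big],$$
so it suffices to show that $w_\rho\ge0$ on $I$. We have
$$(1-\rho)^2w_\rho-\rho\,\Delta^2w_\rho=(1-\rho^2)v .$$
As $v\ge0$ on $I$, a negative minimum of $w_\rho$ over $I$ can only occur at an edge. By symmetry, it is enough to consider
$$w_\rho(0)=\tfrac12\sum_jv(j)\big(\rho^{|j|}+\rho^{|j-K|}\big).$$
On $I$, the term in parentheses is ordered like $v$. Outside $I$, it is at most $\rho+\rho^p$. Chebyshev's sum inequality gives $w_\rho(0)\ge VP_p(\rho)/p$, where
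$$P_p(\rho)=\sum_{k=0}^K\rho^k-\frac p2(\rho+\rho^p)=(1-\rho)\Big[1+\sum_{i=1}^K\Big(i+1-\frac p2\Big)\rho^i\Big].$$
For $p\le6$, the bracket is at least $1-\rho$. For $p=7$, it is at least
$$1-\tfrac32(\rho-\rho^4)-\tfrac12(\rho^2-\rho^3)\ge1-\tfrac34-\tfrac18>0.$$
This proves the first claim.

By stationarity, the first-difference estimand equals $b$ computed with $n=2$, whatever $T$ is. Suppose that $n=2$ and all groups are coin-flippers. Then $v$ is a positive constant on $I$, and its negative mass lies at $-1$ and $K+1$. So $w_\rho(0)=VP_p(\rho)/p$. For $p\ge8$, $P_p(1/2)<2-p/4\le0$. The construction used for Theorem 1.2, with $\rho=1/2$ and $\varepsilon$ small, then gives a reversal.

*Part 2.* We still have $E[\ddot X_t\mid\Theta]=0$. Given $\Theta$, covariances between contrasts of the treatments can be computed as if the autocovariance were $-\nu_\Theta(|\cdot|)$. The argument of Lemma 1 therefore gives
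$$\mathrm{SUM}=-\sigma^{-2}E\Big[\sum_k\beta_k\sum_jv(j)\,\nu_\Theta(|j-k|)\Big].$$
The matrix $A$ is the limit, as $\rho\uparrow1$, of the matrices built from $\mu$ plus an atom of mass $a/(1-\rho)$ at $\rho$. These matrices are uniformly positive definite, because the transform of $\rho^{|\cdot|}/(1-\rho)$ is at least $1/2$.

The proof of Theorem 1.1 verified the hypotheses of Lemma 4 using only Lemma 2. They hold for each of these measures, and pass to the limit. Finally, for $k\in I$, the sequence $j\mapsto-\nu_\Theta(|j-k|)$ has the reflection property. Lemma 4 concludes. ∎

### A.6 Proof of Theorem 3

Since $\gamma(j)\to0$, the vector $\bar X-E[\bar X\mid\Theta]$ tends to zero in mean square as $T\to\infty$. By the Cauchy–Schwarz inequality, the terms due to group means vanish, and
$$b^\infty=\Gamma^{-1}E\big[(C(0),\dots,C(K))'\big].$$
Let $w=\Gamma^{-1}c$ and $R=(\bar\rho^{|j-k|})_{j,k\in I}$. The matrix $(1-\bar\rho^2)R^{-1}$ is tridiagonal, with diagonal $(1,1+\bar\rho^2,\dots,1+\bar\rho^2,1)$ and off-diagonal entries $-\bar\rho$. So (2) says that $R^{-1}c\ge0$.

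*Necessity.* In $\mathcal D(\varepsilon,\bar\rho)$, give the coin-flippers $f(x)=x_k$ and the others $f=0$. Then $c'b^\infty=(1-\varepsilon)w_k/4$, and $w\to4R^{-1}c$ as $\varepsilon\to1$.

*Sufficiency.* By Lemma 3, it suffices to show that $w\ge0$. By continuity, assume that $\mu$ has finite support in $(0,\bar\rho)$. We use the notation of Lemma 2.

Let $\bar\lambda=(1-\bar\rho)^2/\bar\rho$, which is smaller than every $\lambda_i$ and $\zeta_i$. The rational function $1/((\bar\lambda+x)F(x))$ has a positive limit at infinity. Its poles are simple, with residues
$$\frac1{F(-\bar\lambda)}>0\qquad\text{and}\qquad\frac1{(\bar\lambda-\zeta_i)F'(-\zeta_i)}>0.$$
It is therefore the transform of a nonnegative sequence. That is, $\chi*\bar\rho^{|\cdot|}\ge0$.

Let $\tilde c=\bar\rho^{|\cdot|}*(R^{-1}c)$. Then $\tilde c=c$ on $I$, and $\chi*\tilde c\ge0$. The sequence $\phi=\gamma*w-\tilde c$ vanishes on $I$ and at infinity. Outside $I$, $\chi*\phi=-\chi*\tilde c\le0$. By (A.3), $\phi\le0$, and then (A.2) gives $\chi*\phi\ge0$ on $I$. Hence $w=\chi*\phi+\chi*\tilde c\ge0$ on $I$.

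*The last claim.* If (2) holds for all $\bar\rho<1$, then $c$ is concave, $c_0\ge c_1$ and $c_K\ge c_{K-1}$. So $c$ is constant, and $c_0\ge\bar\rho c_0$ gives $c_0\ge0$. The converse follows by letting $T\to\infty$ in Theorem 1.1. ∎

### A.7 Proof of Theorem 4

Shift the outcome's date by $L$. The regression then has $N$ lags and no lead, and the true effects lie at lags $L,\dots,L+K$. We use the previous notation with $N$ in place of $K$. Let
$$w_\rho=\sigma^{-2}\rho^{|\cdot|}*v,\qquad w_\Theta=\int w_\rho\,\mu_\Theta(d\rho).$$
Then $\mathrm{SUM}_L=E[\sum_{k=0}^Kw_\Theta(L+k)\beta_k]$.

These weights are symmetric around $N/2$. They are nonnegative on $\{0,\dots,N\}$, by the proof of Theorem 1.1 and Lemma 4 applied to $j\mapsto\rho^{|j-k|}$. Moreover, $\int w_\rho(k)\,\mu(d\rho)=(Au)_k/\sigma^2=1$ on that set.

Let $d_\rho=\Delta^2w_\rho$. By the convexity of $v$,
$$(1-\rho)^2d_\rho-\rho\,\Delta^2d_\rho=\sigma^{-2}(1-\rho^2)\Delta^2v\ge0\qquad\text{on }\{1,\dots,N-1\}.$$
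So for $1\le i\le N/2$, a negative minimum of $d_\rho$ over $[i,N-i]$ is attained at the endpoints, where the two values are equal.

Fix $1\le k\le N/2$, and suppose that $d_\rho(k)<0$. Then $d_\rho(i)\le d_\rho(k)$ for $1\le i\le k$. Hence
$$i\mapsto w_\rho(i)-|d_\rho(k)|\,i(k+1-i)/2$$
is concave on $[0,k+1]$. It is nonnegative at both ends, and therefore at $i_k=\lfloor(k+1)/2\rfloor$. Since $i_k(k+1-i_k)\ge k^2/4$, the negative part of $d_\rho(k)$ is at most $8w_\rho(i_k)/k^2$. This bound is trivial if $d_\rho(k)\ge0$.

Because $\int d_\rho(k)\,\mu(d\rho)=0$, the positive and negative parts have the same integral. Thus
$$E|\Delta^2w_\Theta(k)|\le\int|d_\rho(k)|\,\mu(d\rho)\le16/k^2.$$
By symmetry, $E|\Delta^2w_\Theta(L+j)|\le16/(L+1)^2$ for $0<j<K$.

Let $W=w_\Theta(L)=w_\Theta(L+K)$. For $0\le k\le K$,
$$w_\Theta(L+k)-W=-\sum_{j=1}^{K-1}\frac{\min(j,k)\,(K-\max(j,k))}K\,\Delta^2w_\Theta(L+j).$$
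The $j$th coefficient is at most $j(K-j)/K$, and these bounds add up to $(K^2-1)/6$. Hence
$$E\Big[\max_{0\le k\le K}|w_\Theta(L+k)-W|\Big]\le\frac{8(K^2-1)}{3(L+1)^2}.$$
Each $w_\Theta(L+k)-W$ has mean zero. So the difference in the theorem equals $E[\sum_k(w_\Theta(L+k)-W)(\beta_k-E[\beta_k])]$, and the bound follows. ∎

### A.8 Proof of Proposition 2

Given $0<\theta<\rho<1$, choose $\varepsilon$ and $h$ such that
$$\frac{1-\varepsilon}\varepsilon=\frac{\theta(1-\rho^2)}{(\rho-\theta)(1-\rho\theta)},\qquad h\Big(\frac1{\rho-\theta}-\frac{\theta^{N+1}}{1-\rho\theta}\Big)=\frac1{1-\rho}.$$
For $0\le k\le N$ and $x\in\{1,\theta\}$, summing two geometric series gives
$$\sum_{j=0}^N\rho^{|k-j|}x^j=\frac{x(1-\rho^2)}{(x-\rho)(1-\rho x)}\,x^k-\frac{\rho^{k+1}}{x-\rho}-\frac{\rho^{N-k+1}x^{N+1}}{1-\rho x}.$$
Apply $\Gamma$, of size $N+1$, to the vector with entries $1+h(\theta^k+\theta^{N-k})$. The terms in $\theta^k$ and $\theta^{N-k}$ cancel by the choice of $\varepsilon$. Those in $\rho^k$ and $\rho^{N-k}$ cancel by the choice of $h$. What remains is $\hat\gamma(0)\mathbf 1$.

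Suppose that only the coin-flippers have nonzero effects $\beta_k$, and that the regression has $L$ leads and $N-L$ lags. By the formula for $b^\infty$ in Appendix A.6, the sum of its coefficients tends to
$$\frac{1-\varepsilon}{4\hat\gamma(0)}\sum_k\beta_k\Big[1+h\big(\theta^{L+k}+\theta^{N-L-k}\big)\Big],\qquad4\hat\gamma(0)=1-\varepsilon+\varepsilon\frac{1+\rho}{1-\rho}. \tag{A.7}$$

For Part 1, take $\rho=4/5$, $\theta=1/2$ and $L=0$. Then $\varepsilon=1/2$, the leading factor is $1/10$, and $h=6/(4-2^{-N})$. The stated formula follows.

For Part 2, take $N=2L+2$, $\rho=1-1/N$ and $\theta=1-2/N$. Then $h\ge1$, and the leading factor tends to $1/4$. The sum over $k$ equals $2h\theta^L(1-\theta)^2$. Since $\theta^L\to1/e$ and $L(1-\theta)\to1$, the result follows. ∎

## References

Alfonsi, A., A. Schied and A. Slynko (2012). Order book resilience, price manipulation, and the positive portfolio problem. *SIAM Journal on Financial Mathematics* 3.

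Angrist, J. (1998). Estimating the labor market impact of voluntary military service using Social Security data on military applicants. *Econometrica* 66.

Borusyak, K. and P. Hull (2024). Negative weights are no concern in design-based specifications. *AEA Papers and Proceedings* 114.

de Chaisemartin, C. and X. D'Haultfœuille (2023). Two-way fixed effects and differences-in-differences estimators with several treatments. *Journal of Econometrics* 236.

de Chaisemartin, C. and X. D'Haultfœuille (2025). Treatment-effect estimation in complex designs under a parallel-trends assumption. arXiv:2508.07808.

Dell, M., B. Jones and B. Olken (2012). Temperature shocks and economic growth: Evidence from the last half century. *American Economic Journal: Macroeconomics* 4.

Goldsmith-Pinkham, P., P. Hull and M. Kolesár (2024). Contamination bias in linear regressions. *American Economic Review* 114.

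Hájek, J. (1956). Linear estimation of the mean of a stationary random process with convex correlation function (in Russian). *Czechoslovak Mathematical Journal* 6.

Harris, T. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56.

Kolesár, M. and M. Plagborg-Møller (2024). Dynamic causal effects in a nonlinear world: The good, the bad, and the ugly. arXiv:2411.10415.

Messager, A. and S. Miracle-Solé (1977). Correlation functions and boundary conditions in the Ising ferromagnet. *Journal of Statistical Physics* 17.

Norris Keiller, A. (2026). First as tragedy? Second as what? Estimating dynamic effects of recurrent events. arXiv:2609.30007.

Pesaran, M. H. and R. Smith (1995). Estimating long-run relationships from dynamic heterogeneous panels. *Journal of Econometrics* 68.

Phillips, P. and H. R. Moon (1999). Linear regression limit theory for nonstationary panel data. *Econometrica* 67.

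Schied, A. and E. Strehle (2018). On the minimizers of energy forms with completely monotone kernel. arXiv:1706.04844.

Sims, C. (1972). The role of approximate prior restrictions in distributed lag estimation. *Journal of the American Statistical Association* 67.

Sun, L. and S. Abraham (2021). Estimating dynamic treatment effects in event studies with heterogeneous treatment effects. *Journal of Econometrics* 225.

Wooldridge, J. (2005). Fixed-effects and related estimators for correlated random-coefficient and treatment-effect panel data models. *Review of Economics and Statistics* 87.
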